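\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Sn}{\mathcal{S}_N}
\newcommand{\WM}{\mathcal{W}}
\newcommand{\imT}{\mathcal{T}}
\newcommand{\ROW}{\mathcal{R}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\title{Global Convergence to the Wright Manifold under Recombination
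and Additive Payoffs of Arbitrary Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-game replicator dynamics reduce to multi-population dynamics on the Wright manifold of product distributions, but can behave differently off it. This paper shows that the reduction holds asymptotically for all initial states once strategies recombine. If payoffs are additive across games and every pair of games is separated by recombination at a positive rate, then every trajectory approaches the Wright manifold exponentially fast. The payoffs may be of any size and may depend on time and on the state. The exponent is the smallest pairwise recombination rate, exactly as in the absence of selection. For sufficiently weak epistasis, and for a class of recombination schemes containing the standard crossover models, every interior trajectory reaches quasi-linkage equilibrium, again with no bound on the additive payoffs. For constant pairwise epistasis, this proves the formula of Kimura, Neher and Shraiman up to a second-order error. The constants depend on the number of games in general. We remove this dependence for two schemes, and show that under free recombination, large oscillating payoffs can delay convergence for a time exponential in the number of games.
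\end{abstract}

\noindent\textbf{Keywords:} Replicator dynamics, Wright manifold, Recombination, Quasi-linkage equilibrium

\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Overview, Contribution}

A population whose members play $n$ games at once is described by a joint distribution of $n$ strategies. \citet{Boll2024} embed the state space of $n$ separate populations into this simplex of joint distributions. The image is the \emph{Wright manifold} of product distributions, and on it multi-game and multi-population replicator dynamics coincide. The Wright manifold is a null set, however, and off it the single games cease to predict the outcome \citep{Chamberland2000}. Even the frequencies in a game with an evolutionarily stable strategy (ESS) need not converge to it when other games are played alongside \citep{Hashimoto2006}.

This leaves the question of when a population can be expected to be near the Wright manifold. The natural mechanism is \emph{recombination}: an agent occasionally takes the strategies for some games from one parent or role model, and the others from a second one. In population genetics, games are loci, the Wright manifold is linkage equilibrium, and non-additivity of payoffs is epistasis. The question then reads: can selection without epistasis, if it is strong, fluctuating or frequency-dependent, keep an infinite well-mixed population away from linkage equilibrium?

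We prove that in continuous time it cannot. The results are as follows.
\begin{itemize}
\item \emph{Convergence.} Let payoffs be additive and let every pair of games be separated at rate at least $\rho>0$. Then every trajectory approaches the Wright manifold like $e^{-\rho t}$. No relation between $\rho$ and the payoffs is assumed, and the smallest pairwise rate is the optimal exponent for every additive payoff (Theorem~\ref{thm:main}).
\item \emph{Reduction.} Under these hypotheses, the marginals follow the multi-population dynamics up to an exponentially decaying error in the payoff. In particular, an interior ESS of one matrix game attracts the frequencies in that game from all interior states, whatever the other games are (Theorem~\ref{thm:games}).
\item \emph{Epistasis.} For schemes that include the standard crossover models, sufficiently weak epistasis of size $\veps$ leaves correlations of size $O(\veps)$ along every interior trajectory. For constant pairwise epistasis they are determined up to $O(\veps^2)$. The threshold for $\veps$ does not depend on the additive payoffs (Theorem~\ref{thm:qle}).
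\item \emph{Number of games.} For copying of single games and for single crossovers there are estimates independent of $n$. For free recombination and unrestricted additive payoffs, convergence can take a time exponential in $n$ (Section~\ref{sec:many}).
\end{itemize}

The closest earlier results restrict either the form of selection, its strength, or the number of loci.
\begin{itemize}
\item Without selection, convergence is the theorem of \citet{Geiringer1944}; see \citet{Baake2016} for continuous time. \citet{Alberti2021} solve the single-crossover equation with one selected locus.
\item For two loci with two alleles, the cross-ratio of the four frequencies is unaffected by non-epistatic selection and is moved towards one by recombination \citep{Kimura1965,Felsenstein1965}.
\item For \emph{constant} fitnesses without epistasis, convergence proofs rest on the increase of mean fitness \citep{Lyubich1992}; see \citet{Kirzhner1997} for haploids. \citet{Nagylaki1999} extend them to weak epistasis by perturbation. Such a Lyapunov function is not available for general games or fluctuating environments.
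\item Time- and frequency-dependent fitnesses are covered by \citet{Nagylaki1993}, provided that \emph{all} selection is weak relative to recombination. The same regime underlies the quasi-linkage equilibrium expansions of \citet{Barton1991} and \citet{Neher2011}. Strong recombination is also assumed in the many-locus limit of \citet{Courau2025}.
\end{itemize}

Our proofs are based on the odds of two strategies in one game, conditioned on the strategies in all other games. These odds solve a linear Kolmogorov equation in which additive payoffs act only by a scalar factor. The associated Markov chain is familiar in genetics as the motion of an ancestral lineage between genetic backgrounds \citep{Hudson1988}. We combine it with Hilbert's projective metric \citep{Birkhoff1957} and Doeblin's condition to obtain Lyapunov functions which are the same for all additive payoffs.

\subsection{Organization}

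Section~\ref{sec:prelim} introduces the model. Section~\ref{sec:main} contains the convergence theorem, and Section~\ref{sec:games} its consequences for games. Section~\ref{sec:qle} treats epistasis and Section~\ref{sec:many} the dependence on $n$. Section~\ref{sec:conclusion} concludes. Auxiliary lemmata and the longer proofs are given in the appendices.

\subsection{Basic Notation}

We write $[k]=\{1,\dots,k\}$ and $\osc u=\max u-\min u$. There are $n\ge2$ games, and game $i$ has $c_i\le c$ strategies. The set of profiles is $\Gamma=\prod_i[c_i]$, and $N=|\Gamma|$. When a game $i$ is singled out, a profile is written $\gamma=(a,\xi)$, where $a=\gamma_i$ and the \emph{background} $\xi$ lists the other entries. For a distribution $p$ on $\Gamma$, the marginal on $I\subseteq[n]$ is $p_I$, and $p(\gamma_I\mid\gamma_J)$ denotes conditional probability. Logarithms, quotients and inequalities of vectors and matrices are understood entrywise.

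\section{Preliminaries}\label{sec:prelim}

\subsection{Replicator Dynamics, Wright Manifold}

Let $\Sn$ be the set of strictly positive distributions on $\Gamma$, and let $\WM$ be the product of the $n$ open simplices of the single games. The replicator operator is $R_p=\Diag(p)-pp^\top$, and $\ROW_W$ applies $R_{W_i}$ in each game. Following \citet{Boll2024}, we use the maps
\begin{equation}
T(W)_\gamma=\prod_{i}W_{i,\gamma_i},\qquad
(QV)_\gamma=\sum_iV_{i,\gamma_i},\qquad
(Mp)_{i,a}=\sum_{\gamma:\,\gamma_i=a}p_\gamma .
\end{equation}
The Wright manifold is $\imT=T(\WM)$. Functions in $\img Q$ are called \emph{additive}. The embedding theorem of \citet{Boll2024} states that $T$ maps solutions of the multi-population dynamics
\begin{equation}\label{eq:multi}
\dot W=\ROW_W[F(W)]
\end{equation}
to solutions of $\dot p=R_p[QF(Mp)]$. For $F_i(W)=A^{(i)}W_i$, the latter equation is the multi-game dynamics of \citet{Hashimoto2006}.

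\subsection{Recombination}

For a partition $\pi$ of $[n]$, let $p^\pi=\bigotimes_{B\in\pi}p_B$. This is the distribution of an agent who takes each block of strategies from an independent parent. A \emph{scheme} assigns a rate $r_\pi\ge0$ to each partition with at least two blocks. We put
\begin{equation}
r=\sum_\pi r_\pi,\qquad
\rho_{ij}=\sum_{\pi\text{ separates }i,j}r_\pi,\qquad
\rho=\min_{i\ne j}\rho_{ij},
\end{equation}
and study the selection--recombination equation
\begin{equation}\label{eq:model}
\dot p(t)=R_{p(t)}[f(t)]+\sum_\pi r_\pi\big(p(t)^\pi-p(t)\big).
\end{equation}
Here $f\colon[0,\infty)\to\R^\Gamma$ is any locally integrable function, and a solution is a locally absolutely continuous curve in $\ol{\Sn}$. State-dependent payoffs are included, by evaluating them along the solution under consideration. Since $\dot p\ge-(r+2\|f\|_\infty)p$, a solution which starts in $\Sn$ stays there. We call it \emph{interior}.

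\subsection{Distance from Additivity}

For $u\in\R^\Gamma$, let $\partial_i^{ab}u(\xi)=u(a,\xi)-u(b,\xi)$ and define the seminorms
\begin{equation}
\|u\|_i=\max_{a,b}\osc\partial_i^{ab}u,\qquad
\|u\|_{ij}=\max_{a,b,a',b'}\|\partial_i^{ab}\partial_j^{a'b'}u\|_\infty,\qquad
\|u\|_*=\max_i\|u\|_i .
\end{equation}
Changing one entry of a profile at a time shows that
\begin{equation}\label{eq:seminorms}
\max_{j\ne i}\|u\|_{ij}\le\|u\|_i\le\sum_{j\ne i}\|u\|_{ij},
\end{equation}
and that $u$ is within $n\|u\|_*$ of $\img Q$ in the maximum norm. Thus $\|u\|_*=0$ exactly if $u$ is additive. We call $\|f\|_*$ the \emph{epistasis} of a payoff $f$. For $p\in\Sn$ we put
\begin{equation}
\Delta_i(p)=\|\log p\|_i,\qquad \Delta(p)=\max_i\Delta_i(p).
\end{equation}
The number $\Delta_i(p)$ is the diameter, in Hilbert's projective metric, of the set of conditional distributions $p(\,\cdot\mid\xi)$ of game $i$. The function $\Delta$ vanishes exactly on $\imT$. By Lemma~\ref{lem:compare}, it controls the relative error of the product approximation for every profile, however rare:
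\begin{equation}\label{eq:relative}
e^{-n\Delta(p)}\le \frac{p}{T(Mp)}\le e^{n\Delta(p)} .
\end{equation}
Along a solution we abbreviate $\Delta_i(t)=\Delta_i(p(t))$ and $\Delta(t)=\Delta(p(t))$.

\section{Convergence to the Wright Manifold}\label{sec:main}

We begin with the identity on which all results rest. Let $g_\pi=p^\pi/p$. Fix a game $i$ and two of its strategies $a,b$, and consider the \emph{conditional odds}
\begin{equation}
m(\xi)=\frac{p(a,\xi)}{p(b,\xi)} .
\end{equation}
If $B$ is the block of $\pi$ containing $i$, let $K_\pi$ be the stochastic matrix on backgrounds which keeps the entries in $B\setminus\{i\}$ and resamples the others from $p(\,\cdot\mid b,\xi_{B\setminus\{i\}})$.

\begin{lemma}[\textbf{Conditional Odds Lemma}]\label{lem:odds}
Along every interior solution of \eqref{eq:model},
\begin{equation}\label{eq:odds}
\dot m(\xi)=\partial_i^{ab}f(\xi)\,m(\xi)+(L_tm)(\xi),\qquad
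(L_tm)(\xi)=\sum_\pi r_\pi\,g_\pi(b,\xi)\big((K_\pi m)(\xi)-m(\xi)\big).
\end{equation}
\end{lemma}
\begin{proof}
Summing $p(a,\xi)=m(\xi)p(b,\xi)$ over the entries outside $B$ gives
\begin{equation}\label{eq:Kpi}
(K_\pi m)(\xi)=\frac{p_B(a,\xi_{B\setminus\{i\}})}{p_B(b,\xi_{B\setminus\{i\}})}
=\frac{p^\pi(a,\xi)}{p^\pi(b,\xi)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:onepi}
g_\pi(a,\xi)-g_\pi(b,\xi)=g_\pi(b,\xi)\Big(\frac{(K_\pi m)(\xi)}{m(\xi)}-1\Big).
\end{equation}
The assertion follows by applying $\partial_i^{ab}$ to the logarithmic form of \eqref{eq:model},
\begin{equation}\label{eq:log}
\tfrac{\dd}{\dd t}\log p=f-\la p,f\ra+\sum_\pi r_\pi(g_\pi-1).\qedhere
\end{equation}
\end{proof}

The matrix $L_t$ is a Markov generator. If $f$ is additive, then $\partial_i^{ab}f$ does not depend on $\xi$. Selection therefore rescales all conditional odds by a common factor, whereas recombination averages them. This leads to the main result.

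\begin{theorem}[\textbf{Wright Manifold Convergence Theorem}]\label{thm:main}
Let $\rho>0$ and let $f(t)$ be additive for all $t$.
\begin{enumerate}
\item[(a)] Each $\Delta_i$ is nonincreasing along interior solutions of \eqref{eq:model}.
\item[(b)] For each $D>0$ there is a constant $C$, depending only on $n$, the scheme and $D$, such that every interior solution with $\Delta(0)\le D$ satisfies
\begin{equation}
\Delta(t)\le C\,\Delta(0)\,e^{-\rho t},\qquad t\ge0 .
\end{equation}
\item[(c)] Every solution in $\ol{\Sn}$ satisfies $\|p(t)-T(Mp(t))\|_1=O(e^{-\rho t})$, with a constant depending on the solution.
\item[(d)] The exponent in (b) is optimal. If $\rho_{ij}=\rho$ and $p(0)\in\Sn\setminus\imT$ has the form $p_{\{i,j\}}\otimes\bigotimes_{k\ne i,j}W_k$, then $\inf_{t\ge0} e^{\rho t}\Delta(t)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Section~\ref{proof:main}.
\end{proof}

The constant in (b) depends neither on the payoffs nor on the numbers of strategies. The hypothesis $\rho>0$ is necessary: if $\rho_{ij}=0$ and $f=0$, the states in (d) are rest points.

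The same argument applies to discrete generations with multiplicative haploid selection.

\begin{theorem}[\textbf{Discrete Generations}]\label{thm:discrete}
Let $r\le1$ and $0<\rho<1$, and let $f(0),f(1),\dots$ be arbitrary additive functions. Let $p(0)\in\Sn$ with $\Delta(0)\le D$, and
\begin{equation}\label{eq:discrete}
\tilde p_\gamma=\frac{p_\gamma(t)\,e^{f_\gamma(t)}}{\la p(t),e^{f(t)}\ra},\qquad
p(t+1)=(1-r)\tilde p+\sum_\pi r_\pi\tilde p^{\,\pi}.
\end{equation}
Then $\Delta(t)\le C\Delta(0)(1-\rho)^t$, where $C$ depends only on $n$, the scheme and $D$.
\end{theorem}
\begin{proof}
Section~\ref{proof:discrete}.
\end{proof}

Theorem~\ref{thm:main} covers the continuous-time diploid model without epistasis, with arbitrary dominance. The discrete-time diploid model with multiplicative viabilities is not of the form \eqref{eq:discrete}. There, linkage equilibrium can be unstable under tight linkage \citep{Karlin1979}.

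\section{Multiple Populations and Multiple Games}\label{sec:games}

We now extend the embedding theorem from the Wright manifold to the whole open simplex. Let $F$ be a Lipschitz payoff function on $\ol{\WM}$ and consider
\begin{equation}\label{eq:games}
\dot p=R_p[QF(Mp)]+\sum_\pi r_\pi(p^\pi-p).
\end{equation}
Recombination vanishes on $\ol{\imT}$, so the restriction of \eqref{eq:games} to $\ol{\imT}$ is the image of \eqref{eq:multi} under $T$.

\begin{theorem}[\textbf{Asymptotic Reduction Theorem}]\label{thm:games}
Let $\rho>0$, let $p(t)$ be an interior solution of \eqref{eq:games} with $\Delta(0)\le D$, and let $W=Mp$.
\begin{enumerate}
\item[(a)] We have $\dot W=\ROW_W[F(W)+\zeta(t)]$ with $\|\zeta(t)\|_\infty\le C\Delta(0)e^{-\rho t}$, where $C$ depends only on $F$, $n$, the scheme and $D$.
\item[(b)] The $\omega$-limit set of $p$ is the image under $T$ of an internally chain transitive set of \eqref{eq:multi}. If $p(t)$ converges, its limit is the image of a Nash equilibrium of $F$.
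\item[(c)] Every compact invariant subset of $\Sn$ lies in $\imT$. If a compact invariant set $\mathcal A\subset\WM$ is asymptotically stable for \eqref{eq:multi}, then $T(\mathcal A)$ is asymptotically stable for \eqref{eq:games}.
\item[(d)] If $F_i(W)=AW_i$ for some $i$, and the matrix game $A$ has an interior ESS $x^*$, then $W_i(t)\to x^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Recombination preserves $Mp$. Hence $\dot W_{i,a}=W_{i,a}(\EE_p[f\mid\gamma_i=a]-\EE_p[f])$ with $f=QF(W)$. This is the stated equation with
\[
\zeta_{i,a}=\sum_{j\ne i}\sum_b\big(p(\gamma_j=b\mid\gamma_i=a)-W_{j,b}\big)F_{j,b}(W),
\]
because $\la W_i,\zeta_i\ra=0$. Lemma~\ref{lem:compare} gives $\|\zeta\|_\infty\le n\|F\|_\infty(e^{\Delta}-1)$, and Theorem~\ref{thm:main}(b) applies.

(b) By (a) and Gronwall's inequality, $W$ is an asymptotic pseudotrajectory of \eqref{eq:multi} on $\ol\WM$. The limit set of a precompact asymptotic pseudotrajectory is internally chain transitive \citep[Theorem~5.7]{Benaim1999}. Since $p-T(W)\to0$, the first claim follows. Suppose that $W\to W^*$ with $W^*_{i,a}>0$ and $F_{i,b}(W^*)>F_{i,a}(W^*)$. Then (a) gives $\log(W_{i,b}/W_{i,a})\to\infty$, which is impossible.

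(c) On a compact invariant subset of $\Sn$ the function $\Delta$ is bounded, and each point has a backward orbit in the set. Theorem~\ref{thm:main}(b) forces $\Delta=0$ there. For the second claim, the converse Lyapunov theorem \citep{Wilson1969} provides a smooth function $V\ge0$ near $\mathcal A$ which vanishes exactly on $\mathcal A$ and has negative derivative along \eqref{eq:multi} elsewhere. Fix a small compact neighborhood $\{V\le\delta\}$ of $\mathcal A$. If $p(0)$ is close enough to $T(\mathcal A)$, then $\Delta(0)$, and hence $\sup_t\|\zeta(t)\|_\infty$, is so small that $W$ cannot leave it. As $\zeta\to0$, we get $V(W)\to0$. Finally, $p-T(W)$ is uniformly small and tends to zero by \eqref{eq:relative}.

(d) For an interior ESS there is $\kappa>0$ with $\la x-x^*,Ax\ra\le-\kappa\|x-x^*\|_2^2$ on the simplex. Therefore
\[
\tfrac{\dd}{\dd t}\KL(x^*,W_i)=\la W_i-x^*,AW_i+\zeta_i\ra\le-\kappa\|W_i-x^*\|_2^2+2\|\zeta\|_\infty .
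\]
Thus $\|W_i-x^*\|_2^2$ is integrable. It is also Lipschitz in $t$, so it tends to zero.
\end{proof}

In particular, for an interior ESS the interference between games found by \citet{Hashimoto2006} is transient as soon as $\rho>0$, however small $\rho$ is.

\section{Weak Epistasis and Quasi-Linkage Equilibrium}\label{sec:qle}

Since Theorem~\ref{thm:main} is uniform in the additive payoffs, only the epistasis has to be compared with the recombination rates. To reach all interior initial states, we use a mild condition on the scheme.

\begin{definition}[\textbf{Sequential Scheme}]
A scheme is \emph{sequential} if the games can be numbered such that, for each $k<n$, some partition $\{B,[n]\setminus B\}$ with $k\in B\subseteq[k]$ has positive rate.
\end{definition}

Sequential schemes have $\rho>0$. A scheme is sequential whenever all \emph{single crossovers} $\{[k],[n]\setminus[k]\}$ have positive rate, which includes free recombination and Poisson crossovers along a chromosome. It is also sequential if all partitions $\{\{i\},[n]\setminus\{i\}\}$ have positive rate. These describe agents who \emph{copy a single game} from another agent.

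\begin{theorem}[\textbf{Quasi-Linkage Equilibrium Theorem}]\label{thm:qle}
For a sequential scheme there are $\veps_0,C>0$, depending only on $n$, $c$ and the scheme, with the following properties. Let $\|f(t)\|_*\le\veps\le\veps_0$ for all $t$, and let $p$ be any interior solution of \eqref{eq:model}.
\begin{enumerate}
\item[(a)] We have $\limsup_{t\to\infty}\Delta(t)\le C\veps$.
\item[(b)] If $f(t)$ is the sum of an additive function and of time-independent pair terms $\sum_{i<j}f_{ij}(\gamma_i,\gamma_j)$, then
\begin{equation}\label{eq:kns}
\limsup_{t\to\infty}\Big\|\log p(t)-\sum_{i<j}\frac{f_{ij}}{\rho_{ij}}\Big\|_*\le C\veps^2 .
\end{equation}
\end{enumerate}
For an arbitrary scheme with $\rho>0$, the same holds for solutions with $\Delta(0)\le D$, with $\veps_0$ and $C$ depending also on $D$.
\end{theorem}
\begin{proof}
Section~\ref{proof:qle}.
\end{proof}

By \eqref{eq:kns} there are fields $\theta_{i,a}(t)$ such that, as $t\to\infty$,
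\[
p_\gamma(t)=\exp\Big(\sum_i\theta_{i,\gamma_i}(t)+\sum_{i<j}\frac{f_{ij}(\gamma_i,\gamma_j)}{\rho_{ij}}+O(\veps^2)+o(1)\Big).
\]
The couplings $f_{ij}/\rho_{ij}$ are those of \citet{Kimura1965} and \citet[Section~V.A]{Neher2011}. The latter obtain them for many loci by a formal expansion in which all selection is weak. Theorem~\ref{thm:qle} shows that no separation of time scales between the marginals and recombination is needed. The formula remains valid while strategy frequencies sweep or oscillate arbitrarily fast.

\section{Dependence on the Number of Games}\label{sec:many}

The constants above depend on $n$. For two kinds of recombination this can be avoided.

\begin{theorem}[\textbf{Copying Single Games}]\label{thm:copy}
Let the partition $\{\{i\},[n]\setminus\{i\}\}$ have rate $s>0$, all other rates being arbitrary. If $\|f(t)\|_i\le\veps\le s/(4c^3)$ for all $t$, then every interior solution satisfies $\limsup_{t\to\infty}\Delta_i(t)\le2c^5\veps/s$.
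\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:absorb} with $B=\{i\}$, $E=0$ and $h=2c^3\veps/s\le\frac12$, and use $e^{-h}(1-e^{-h})\ge h/3$. If $\veps=0$, let $h\downarrow0$ instead.
\end{proof}

For $k<n$, regard $u\in\R^\Gamma$ as a matrix with rows $\gamma_{[k]}$ and columns $\gamma_{[n]\setminus[k]}$. Let $\delta_k(u)$ be the maximum of $u_{xy}+u_{x'y'}-u_{xy'}-u_{x'y}$ over all rows $x,x'$ and columns $y,y'$. Put $\Theta_k=\delta_k(\log p)$ and $\Theta_0=\Theta_n=0$. Then $\Delta_i\le\Theta_{i-1}+\Theta_i$.

\begin{theorem}[\textbf{Single Crossovers}]\label{thm:crossover}
Suppose that only single crossovers occur, with rates $r_1,\dots,r_{n-1}$. Along every interior solution, for each $k$ and almost all $t$,
\begin{equation}\label{eq:crossover}
\dot\Theta_k\le\delta_k(f)-2r_k\,\frac{z-1}{z^2},\qquad z=e^{\Theta_k/2}.
\end{equation}
\end{theorem}
\begin{proof}
Section~\ref{proof:crossover}.
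\end{proof}

This inequality involves neither $n$ nor $c$. For additive $f$, it shows that $e^{r_kt}(z-1)e^z$ is nonincreasing. Suppose instead that $r_k>0$ and $\delta_k(f)\le\veps r_k$ with $0<\veps<\frac12$, and let $z_\pm=(1\pm\sqrt{1-2\veps})/\veps$. Then $z(0)<z_+$ implies $\limsup z\le z_-$, that is, $\limsup\Theta_k\le\veps+O(\veps^2)$.

\emph{Free recombination} behaves differently. Its recombination term is $2^{-n}\sum_{I\subseteq[n]}p_I\otimes p_{[n]\setminus I}-p$, so that $\rho=\frac12$. For $f=0$, the state $p(t)$ is a mixture of the $p(0)^\pi$ in which a given pair is unseparated with probability $e^{-t/2}$ \citep{Baake2016}. By Lemma~\ref{lem:compare}, a bounded $\Delta(0)$ therefore becomes small within time $O(n)$. Additive payoffs cannot prevent convergence, but they can delay it much longer.

\begin{proposition}[\textbf{Exponential Delay}]\label{prop:delay}
For free recombination of $n\ge4$ games with two strategies each, there are a smooth additive payoff $f(t)$ and an interior solution with $\Delta(0)\le3$ and $\Delta(t)\ge\frac12$ for all $t\le\frac15(8/5)^{n/2}$.
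\end{proposition}
\begin{proof}
Section~\ref{proof:delay}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Without recombination, the embedding of multi-population dynamics describes a null set of multi-game trajectories. With any recombination that separates all pairs of games, it governs the long-run behavior of all of them. Additive selection of any strength leaves the exponent of convergence unchanged, and for sequential schemes quasi-linkage equilibrium requires only that epistasis be weak.

Two quantitative questions remain open. The payoffs in Proposition~\ref{prop:delay} are large and oscillate rapidly, and we do not know whether the delay is polynomial in $n$ when the payoff of each game is bounded. Moreover, our threshold $\veps_0$ in Theorem~\ref{thm:qle} decreases very quickly with $n$ for general schemes, and its correct order is unknown.

\begin{thebibliography}{99}\small

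\bibitem[Alberti and Baake(2021)]{Alberti2021}
Alberti F, Baake E (2021) Solving the selection-recombination equation: ancestral lines and dual processes. Doc Math 26. arXiv:2003.06831

\bibitem[Baake et~al.(2016)]{Baake2016}
Baake E, Baake M, Salamat M (2016) The general recombination equation in continuous time and its solution. Discrete Contin Dyn Syst 36:63--95

\bibitem[Barton and Turelli(1991)]{Barton1991}
Barton NH, Turelli M (1991) Natural and sexual selection on many loci. Genetics 127:229--255

\bibitem[Bena\"im(1999)]{Benaim1999}
Bena\"im M (1999) Dynamics of stochastic approximation algorithms. In: S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Mathematics 1709. Springer, pp 1--68

\bibitem[Birkhoff(1957)]{Birkhoff1957}
Birkhoff G (1957) Extensions of Jentzsch's theorem. Trans Amer Math Soc 85:219--227

\bibitem[Boll et~al.(2024)]{Boll2024}
Boll B, Cassel J, Albers P, Petra S, Schn\"orr C (2024) A geometric embedding approach to multiple games and multiple populations. arXiv:2401.05918

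\bibitem[Chamberland and Cressman(2000)]{Chamberland2000}
Chamberland M, Cressman R (2000) An example of dynamic (in)consistency in symmetric extensive form evolutionary games. Games Econ Behav 30:319--326

\bibitem[Courau et~al.(2025)]{Courau2025}
Courau P, Lambert A, Schertzer E (2025) The gene's-eye view of quantitative genetics. arXiv:2502.12831

\bibitem[Felsenstein(1965)]{Felsenstein1965}
Felsenstein J (1965) The effect of linkage on directional selection. Genetics 52:349--363

\bibitem[Geiringer(1944)]{Geiringer1944}
Geiringer H (1944) On the probability theory of linkage in Mendelian heredity. Ann Math Statist 15:25--57

\bibitem[Hashimoto(2006)]{Hashimoto2006}
Hashimoto K (2006) Unpredictability induced by unfocused games in evolutionary game dynamics. J Theor Biol 241:669--675

\bibitem[Hudson and Kaplan(1988)]{Hudson1988}
Hudson RR, Kaplan NL (1988) The coalescent process in models with selection and recombination. Genetics 120:831--840

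\bibitem[Karlin and Liberman(1979)]{Karlin1979}
Karlin S, Liberman U (1979) Representation of nonepistatic selection models and analysis of multilocus Hardy--Weinberg equilibrium configurations. J Math Biol 7:353--374

\bibitem[Kimura(1965)]{Kimura1965}
Kimura M (1965) Attainment of quasi linkage equilibrium when gene frequencies are changing by natural selection. Genetics 52:875--890

\bibitem[Kirzhner and Lyubich(1997)]{Kirzhner1997}
Kirzhner V, Lyubich Yu (1997) Multilocus dynamics under haploid selection. J Math Biol 35:391--408

\bibitem[Lyubich(1992)]{Lyubich1992}
Lyubich YuI (1992) Mathematical Structures in Population Genetics. Springer

\bibitem[Nagylaki(1993)]{Nagylaki1993}
Nagylaki T (1993) The evolution of multilocus systems under weak selection. Genetics 134:627--647

\bibitem[Nagylaki et~al.(1999)]{Nagylaki1999}
Nagylaki T, Hofbauer J, Brunovsk\'y P (1999) Convergence of multilocus systems under weak epistasis or weak selection. J Math Biol 38:103--133

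\bibitem[Neher and Shraiman(2011)]{Neher2011}
Neher RA, Shraiman BI (2011) Statistical genetics and evolution of quantitative traits. Rev Mod Phys 83:1283--1300

\bibitem[Wilson(1969)]{Wilson1969}
Wilson FW (1969) Smoothing derivatives of functions and applications. Trans Amer Math Soc 139:413--428

\end{thebibliography}

\appendix

\section{Additional Lemmata}

We repeatedly use the following fact. The maximum of finitely many absolutely continuous functions is absolutely continuous, and at almost every time its derivative equals that of each function attaining the maximum.

\begin{lemma}\label{lem:compare}
Let $p\in\Sn$ and $W=Mp$. For disjoint sets $I,J\subseteq[n]$, where $J$ may be empty,
\[
\Big|\log p(\gamma_I\mid\gamma_J)-\sum_{i\in I}\log W_{i,\gamma_i}\Big|\le\sum_{i\in I}\Delta_i(p).
\]
In particular, \eqref{eq:relative} holds, and $|\log g_\pi|\le2n\Delta(p)$ for every partition $\pi$.
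\end{lemma}
\begin{proof}
For two backgrounds $\xi,\xi'$ of game $i$, the definition of $\Delta_i$ gives
\[
p(a\mid\xi)\,p(b\mid\xi')\le e^{\Delta_i}p(a\mid\xi')\,p(b\mid\xi).
\]
Summing over $b$ yields $p(a\mid\xi)\le e^{\Delta_i}p(a\mid\xi')$. Both $p(a\mid\gamma_J)$ and $W_{i,a}$ are averages of these numbers, which proves the case $I=\{i\}$. The general case follows from the chain rule for conditional probabilities.
\end{proof}

\begin{lemma}\label{lem:contract}
Every interior solution satisfies
\begin{equation}\label{eq:monotone}
\Delta_i(t)\le\Delta_i(s)+\int_s^t\|f\|_i\,\dd\tau,\qquad s\le t .
\end{equation}
If $\rho>0$, then for each $D>0$ there is $\kappa\in(0,1)$, depending only on $n$, the scheme and $D$, such that $\Delta\le D$ on $[s,s+1]$ implies
\begin{equation}\label{eq:contract}
\Delta_i(s+1)\le(1-\kappa)\Delta_i(s)+\int_s^{s+1}\|f\|_i\,\dd\tau .
\end{equation}
\end{lemma}
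\begin{proof}
Fix $a,b$ and put $\varphi=\partial_i^{ab}f$. Let $U=U(t,s)$ be the propagator of $\dot u=L_tu$, which is a stochastic matrix. The linear system \eqref{eq:odds} has nonnegative off-diagonal entries, so comparison gives
\[
e^{\int_s^t\min\varphi}\,Um(s)\le m(t)\le e^{\int_s^t\max\varphi}\,Um(s).
\]
Hence
\begin{equation}\label{eq:osc}
\osc\log m(t)\le\osc\log\big(Um(s)\big)+\int_s^t\|f\|_i\,\dd\tau .
\end{equation}
A stochastic matrix does not increase $\osc\log$. Maximizing over $a,b$ proves \eqref{eq:monotone}.

Now let $\Delta\le D$ on $[s,s+1]$. Let $K^0_\pi(t)$ be defined like $K_\pi$, except that the entries $j\notin B$ are resampled independently from the marginals $W_j(t)$. Lemma~\ref{lem:compare} gives $K_\pi\ge e^{-nD}K^0_\pi$ and $e^{-2nD}\le g_\pi\le e^{2nD}$. Put $\lambda=re^{2nD}$, and let $r_{\min}$ be the smallest positive rate. Then
\[
L_t+\lambda\II\ge r_{\min}\,e^{-3nD}K_\pi^0(t)\qquad\text{whenever }r_\pi>0 .
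\]
Since $\rho>0$, there are partitions $\pi_1,\dots,\pi_{n-1}$ of positive rate such that each $j\ne i$ is separated from $i$ by one of them. All terms in the Peano--Baker series of $L_t+\lambda\II$ are nonnegative. Keeping only the term of order $n-1$ gives
\[
U(s+1,s)\ge e^{-\lambda}\big(r_{\min}e^{-3nD}\big)^{n-1}
\int_{s<t_1<\dots<t_{n-1}<s+1}K^0_{\pi_{n-1}}(t_{n-1})\cdots K^0_{\pi_1}(t_1)\,\dd t_1\cdots\dd t_{n-1}.
\]
The product under the integral resamples every entry at least once, so all its rows are equal. Hence all rows of $U=U(s+1,s)$ dominate $\eta\nu$ for a common probability vector $\nu$, where
\[
\eta=e^{-\lambda}\big(r_{\min}e^{-3nD}\big)^{n-1}/(n-1)! .
\]
This number does not depend on how small the marginals are. For $m=m(s)$ and $d=\osc\log m\le D$, we obtain
\[
\frac{\max Um}{\min Um}\le\frac{\eta\la\nu,m\ra+(1-\eta)\max m}{\eta\la\nu,m\ra+(1-\eta)\min m}\le1+(1-\eta)(e^d-1).
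\]
Therefore
\begin{equation}\label{eq:doeblin}
\osc\log Um\le d+\log\big(1-\eta(1-e^{-d})\big)\le(1-\eta e^{-D})\,d .
\end{equation}
Together with \eqref{eq:osc}, this proves \eqref{eq:contract} with $\kappa=\eta e^{-D}$.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $H$ be a time-independent sum of functions of two games each. If an interior solution satisfies $\Delta\le D$ on $[s,t]$, then for $i\ne j$
\[
\|\log p(t)-H\|_{ij}\le e^{-\rho_{ij}(t-s)}\|\log p(s)-H\|_{ij}
+\int_s^te^{-\rho_{ij}(t-\tau)}\Big(\|f(\tau)-\rho_{ij}H\|_{ij}+C\Delta(\tau)^2\Big)\dd\tau,
\]
where $C$ depends only on $n$, $r$ and $D$.
\end{lemma}
\begin{proof}
Let $q=T(Mp)$ and $u=\log(p/q)$, so that $\|u\|_\infty\le n\Delta$. We have $p_B/q_B=\EE_q[e^u\mid\gamma_B]$ and $q^\pi=q$. Taylor expansion gives
\begin{equation}\label{eq:gexpand}
g_\pi-1=e^{-u}\prod_{B\in\pi}\EE_q[e^u\mid\gamma_B]-1=\sum_{B\in\pi}\EE_q[u\mid\gamma_B]-u+O(\Delta^2),
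\end{equation}
with a constant depending only on $n$ and $D$. Let $\partial=\partial_i^{ab}\partial_j^{a'b'}$ and $v=\partial\log p=\partial u$. Because $q$ is a product measure, $\partial\,\EE_q[u\mid\gamma_B]$ equals $\EE_q[v\mid\gamma_B]$ if $i,j\in B$. Otherwise it vanishes. Thus \eqref{eq:log} yields
\begin{equation}\label{eq:v}
\dot v=\partial f-\rho_{ij}v+L^0_tv+O(\Delta^2),\qquad
L^0_tv=\sum_{\pi}\ \sum_{B\in\pi:\ i,j\in B}r_\pi\big(\EE_q[v\mid\gamma_B]-v\big).
\end{equation}
The function $\partial H$ is constant, so $L^0_t\partial H=0$. Hence $w=v-\partial H$ satisfies
\[
\dot w=-\rho_{ij}w+L_t^0w+\partial(f-\rho_{ij}H)+O(\Delta^2).
\]
The propagator of the Markov generator $L^0_t$ does not increase the maximum norm. Variation of constants completes the proof.
\end{proof}

\begin{lemma}\label{lem:support}
If $\rho>0$, every solution in $\ol{\Sn}$ satisfies $\supp p(t)=\prod_i\supp(Mp(0))_i$ for all $t>0$.
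\end{lemma}
\begin{proof}
Let $\psi=r+2\|f\|_\infty$ and $W=Mp$. Since $|\dot W|\le\psi W$, the supports of the marginals do not change. Moreover, $\dot p\ge-\psi p+\sum_\pi r_\pi p^\pi$. So $\supp p(t)$ is nondecreasing, and equals a fixed set $S$ on some interval $(0,t_1)$. By the same inequality, $S$ contains $\supp p(t)^\pi$ on this interval whenever $r_\pi>0$.

Let $\gamma,\gamma'\in S$ and fix $i$. For each $j\ne i$ in turn, choose a partition of positive rate which separates $i$ from $j$, and overwrite $\gamma'$ by $\gamma$ outside the block of $i$. Each step stays in $S$. The final profile has the entry $\gamma_i'$ at $i$ and agrees with $\gamma$ elsewhere. Hence $S$ is the product of its projections.
\end{proof}

The contraction factor in Lemma~\ref{lem:contract} deteriorates as $D$ grows. The next lemma provides a decrease at a fixed speed for arbitrarily large $\Delta_i$.

\begin{lemma}\label{lem:absorb}
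Let $\pi=\{B,[n]\setminus B\}$ have rate $s>0$, and let $i\in B$, $J=B\setminus\{i\}$, $E\ge0$ and $h>0$. Suppose that an interior solution satisfies, for all large $t$,
\[
\sum_{j\in J}\Delta_j(t)\le E,\qquad \|f(t)\|_i\le\veps<2s\,c^{-3}e^{-4E-h}(1-e^{-h}).
\]
Then $\Delta_i(t)\le c^2(2E+h)$ for all large $t$.
\end{lemma}
\begin{proof}
Let $x=(Mp)_i$ and $\ell=2E+h$. For $a\ne b$, let $m_{ab}$ be the conditional odds, let $\xi_{ab}$ be a maximizer of $m_{ab}$, and put
\[
y_{ab}=\log m_{ab}(\xi_{ab})-\log\frac{x_a}{x_b},\qquad
\Lambda=\sum_{a\ne b}\log m_{ab}(\xi_{ab})=\sum_{a<b}\osc\log m_{ab}.
\]
Then $\Delta_i=\max(y_{ab}+y_{ba})$ and $\Delta_i\le\Lambda\le c^2\Delta_i/2$. At a maximizer, every partition makes a nonpositive contribution to \eqref{eq:odds}. We keep only that of $\pi$, and pair the payoff terms of $(a,b)$ and $(b,a)$. For almost all large $t$, this gives
\begin{equation}\label{eq:Lambda}
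\dot\Lambda\le\frac{c^2\veps}2-s\sum_{a\ne b}\Psi_{ab},\qquad
\Psi_{ab}=g_\pi(b,\xi_{ab})\Big(1-\frac{K_\pi m_{ab}}{m_{ab}}(\xi_{ab})\Big)\ge0 .
\end{equation}
By \eqref{eq:Kpi} and Lemma~\ref{lem:compare},
\[
g_\pi(b,\xi)=\frac{x_b}{p(b\mid\xi)}\,\frac{p(\xi_J\mid b)}{p(\xi_J\mid\xi_{[n]\setminus B})}\ge e^{-2E}\frac{x_b}{p(b\mid\xi)},\qquad
(K_\pi m_{ab})(\xi)=\frac{x_a\,p(\xi_J\mid a)}{x_b\,p(\xi_J\mid b)}\le e^{2E}\frac{x_a}{x_b}.
\]
Consequently,
\begin{equation}\label{eq:Psi}
y_{ab}\ge\ell\quad\Longrightarrow\quad\Psi_{ab}\ge e^{-2E}(1-e^{-h})\frac{x_b}{p(b\mid\xi_{ab})}.
\end{equation}

Suppose that $\Lambda\ge c^2\ell$. Then $\Delta_i\ge2\ell$, so some pair has $y_{ab}\ge\ell$. We claim that it can be chosen with $x_b/p(b\mid\xi_{ab})\ge e^{-\ell}/c$. Let $b^*$ be a strategy with $x_{b^*}\ge1/c$. If $y_{ab^*}\ge\ell$ for some $a$, take the pair $(a,b^*)$. Otherwise, for all $a\ne b^*$ and all $\xi$,
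\[
p(a\mid\xi)\le m_{ab^*}(\xi)\le e^\ell x_a/x_{b^*}\le c\,e^\ell x_a .
\]
The resulting bound $p(a\mid\xi)\le ce^\ell x_a$ also holds for $a=b^*$, so any pair with $y_{ab}\ge\ell$ will do. This proves the claim.

By \eqref{eq:Lambda} and \eqref{eq:Psi}, we conclude that
\[
\dot\Lambda\le c^2\veps/2-s\,c^{-1}e^{-4E-h}(1-e^{-h})<0\qquad\text{whenever }\Lambda\ge c^2\ell .
\]
Thus $\Lambda$ enters $[0,c^2\ell]$ in finite time and stays there.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

Part (a) is \eqref{eq:monotone}, since $\|f\|_i=0$.

(b) By (a), $\Delta\le D$ for all times. Hence \eqref{eq:contract} gives $\Delta(t)\le(1-\kappa)^{\lfloor t\rfloor}D$ and $\int_0^\infty\Delta\,\dd t\le D/\kappa$. Let $X=\sum_{i<j}\|\log p\|_{ij}$. By \eqref{eq:seminorms}, $\Delta\le X\le n^2\Delta$. Lemma~\ref{lem:pair} with $H=0$, summed over all pairs, yields
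\[
e^{\rho t}X(t)\le X(0)+C'\int_0^t\Delta(\tau)\,e^{\rho\tau}X(\tau)\,\dd\tau
\]
with $C'$ depending only on $n$, $r$ and $D$. Gronwall's inequality gives $e^{\rho t}\Delta(t)\le n^2e^{C'D/\kappa}\Delta(0)$.

(c) Delete the strategies which are absent at time $0$. By Lemma~\ref{lem:support}, the solution is then interior from time $1$ on. Apply (b) and \eqref{eq:relative}.

(d) By (a), $\Delta_k(t)=0$ for all $k\ne i,j$. Hence $\Delta=\|\log p\|_{ij}$, and the functions $v$ in \eqref{eq:v} do not depend on the background. So $L^0_tv=0$ and $\dot v=-\rho v+O(\Delta^2)$. This implies $\dot\Delta\ge-(\rho+C\Delta)\Delta$ almost everywhere. The claim follows because $\Delta(0)>0$ and $\Delta$ is integrable.\qed

\subsection{Proof of Theorem~\ref{thm:discrete}}\label{proof:discrete}

Give the partition with one block the weight $1-r$, so that all weights sum to one. Form $g_\pi$, $K_\pi$ and $K^0_\pi$ from $\tilde p$. The conditional odds $\tilde m$ of $\tilde p$ are a constant multiple of those of $p(t)$. By \eqref{eq:Kpi}, the conditional odds of $p(t+1)$ are
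\[
(U_t\tilde m)(\xi)=\frac{\sum_\pi r_\pi g_\pi(b,\xi)(K_\pi\tilde m)(\xi)}{\sum_\pi r_\pi g_\pi(b,\xi)} .
\]
The matrix $U_t$ is stochastic, so each $\Delta_i$ is nonincreasing. By Lemma~\ref{lem:compare}, $U_t\ge r_\pi e^{-5nD}K^0_\pi$ for every $\pi$. As in Lemma~\ref{lem:contract}, all rows of a product of $n-1$ consecutive matrices $U_t$ dominate a common vector $\eta\nu$, now with $\eta=(r_{\min}e^{-5nD})^{n-1}$. Then \eqref{eq:doeblin} bounds $\sum_t\Delta(t)$ in terms of $n$, the scheme and $D$.

Next,
\[
\log p(t+1)=\log\tilde p+\log\sum_\pi r_\pi g_\pi=\log\tilde p+\sum_\pi r_\pi(g_\pi-1)+O(\Delta(t)^2).
\]
Insert \eqref{eq:gexpand} with $q=T(M\tilde p)$ and apply $\partial$. With $v=\partial\log p$, this gives
\[
v(t+1)=\sum_{\pi}\ \sum_{B\in\pi:\ i,j\in B}r_\pi\,\EE_q[v(t)\mid\gamma_B]+O(\Delta(t)^2).
\]
The weights in this sum add up to $1-\rho_{ij}$. Hence $X(t+1)\le(1-\rho+C'\Delta(t))X(t)$, with $X$ as in Section~\ref{proof:main}. The assertion follows from the bound on $\sum_t\Delta(t)$.\qed

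\subsection{Proof of Theorem~\ref{thm:qle}}\label{proof:qle}

We first show that, for small $\veps_0$, there is a constant $D_0$ with $\Delta(t)\le D_0$ for all large $t$.

Let the scheme be sequential, and let $s_k$ be the rate of the partition associated with $k<n$. Define $E_1=0$ and $E_{k+1}=E_k+c^2(2E_k+1)$. Choose
\[
0<\veps_0<\min_{k<n}\,2s_k\,c^{-3}e^{-4E_k-1}(1-e^{-1}).
\]
By Lemma~\ref{lem:absorb} with $h=1$ and induction on $k$, we have $\sum_{j<k}\Delta_j(t)\le E_k$ for all $k\le n$ and all large $t$. Since $\Delta_n\le\sum_{j<n}\Delta_j$ by \eqref{eq:seminorms}, we may take $D_0=E_n$.

For an arbitrary scheme with $\rho>0$ and $\Delta(0)\le D$, put $D_0=D+1$. Let $\kappa$ be the constant of Lemma~\ref{lem:contract} for $D_0$, and let $\veps_0=\min\{1,\kappa D\}$. If $\Delta(s)\le D$, then $\Delta\le D_0$ on $[s,s+1]$ by \eqref{eq:monotone}, and $\Delta(s+1)\le D$ by \eqref{eq:contract}. So $\Delta\le D_0$ for all times.

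In both cases, \eqref{eq:contract} gives $\Delta(s+1)\le(1-\kappa)\Delta(s)+\veps$ for all large $s$, with $\kappa$ determined by $D_0$. Hence $\limsup\Delta\le\veps/\kappa$, which is (a).

For (b), let $H=\sum_{i<j}f_{ij}/\rho_{ij}$. The operator $\partial_i^{ab}\partial_j^{a'b'}$ annihilates additive functions and all pair terms except that of $\{i,j\}$. Therefore $\|f(t)-\rho_{ij}H\|_{ij}=0$. Lemma~\ref{lem:pair} and (a) give
\[
\limsup_{t\to\infty}\|\log p(t)-H\|_{ij}\le\frac{C\veps^2}{\kappa^2\rho_{ij}},
\]
and \eqref{eq:seminorms} yields \eqref{eq:kns}.\qed

\subsection{Proof of Theorem~\ref{thm:crossover}}\label{proof:crossover}

Write $p$ as a matrix $P$ with respect to the cut $k$. At almost all times with $\Theta_k=0$ we have $\dot\Theta_k=0$, so assume $z>1$. Label rows and columns such that $P_{11}P_{22}/(P_{12}P_{21})=z^2$ is the largest cross-ratio. We bound the contributions of \eqref{eq:log} to the derivative of its logarithm.

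The payoff contributes at most $\delta_k(f)$. Consider a crossover at a cut $l>k$. It does not split $[k]$, so we may merge these games into one and apply \eqref{eq:onepi} to the odds $m(y)=P_{1y}/P_{2y}$. These odds are maximal in column $1$ and minimal in column $2$, so the contribution is nonpositive. For $l<k$, exchange rows and columns.

The crossover at $k$ has $g_{ab}=\sum_{x,y}P_{ay}P_{xb}/P_{ab}$. It contributes $r_k\sum_{x,y}P_{xy}Z_{xy}$, where
\[
Z_{xy}=\frac1{P_{xy}}\Big(\frac{P_{1y}P_{x1}}{P_{11}}+\frac{P_{2y}P_{x2}}{P_{22}}-\frac{P_{1y}P_{x2}}{P_{12}}-\frac{P_{2y}P_{x1}}{P_{21}}\Big).
\]
It suffices to prove $Z_{xy}\le-2(z-1)/z^2$. Neither $Z_{xy}$ nor the cross-ratios change when rows and columns are rescaled. We may thus assume $P_{11}=P_{22}=z$ and $P_{12}=P_{21}=1$.

Since all cross-ratios are at most $z^2$, the quotients $P_{1y}/P_{2y}$ and $P_{x1}/P_{x2}$ lie in $[1/z,z]$. Hence there are $\lambda_1,\lambda_2,\mu_1,\mu_2\ge0$ with
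\[
(P_{1y},P_{2y})=\lambda_1(z,1)+\lambda_2(1,z),\qquad (P_{x1},P_{x2})=\mu_1(z,1)+\mu_2(1,z).
\]
Expanding gives
\[
P_{xy}Z_{xy}=-(z-z^{-1})\Phi,\qquad
\Phi=\lambda_1\mu_1+\lambda_2\mu_2+z(\lambda_1\mu_2+\lambda_2\mu_1)=P_{2y}P_{x2}-(z^2-1)\lambda_2\mu_2 .
\]
By symmetry, assume $\lambda_2\mu_2\le\lambda_1\mu_1$. The Cauchy--Schwarz inequality gives
\[
P_{2y}P_{x2}\ge\big(\sqrt{\lambda_1\mu_1}+z\sqrt{\lambda_2\mu_2}\big)^2\ge(1+z)^2\lambda_2\mu_2,
\]
so $\Phi\ge2P_{2y}P_{x2}/(z+1)$. The cross-ratio bound $P_{xy}P_{22}\le z^2P_{2y}P_{x2}$ reads $P_{xy}\le zP_{2y}P_{x2}$. Altogether,
\[
Z_{xy}\le-(z-z^{-1})\frac{2}{z(z+1)}=-\frac{2(z-1)}{z^2},
\]
which proves \eqref{eq:crossover}.\qed

\subsection{Proof of Proposition~\ref{prop:delay}}\label{proof:delay}

Label the strategies $0$ and $1$, let $|\gamma|=\sum_i\gamma_i$, and put $t_n=\frac15(8/5)^{n/2}$. We take $f_\gamma(t)=\dot\theta(t)|\gamma|$ for a smooth function $\theta$. For a positive vector $P\in\R^\Gamma$ and $z>0$, define
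\[
G_z(P)_\gamma=2^{-n}\sum_{I\subseteq[n]}
\frac{\big(\sum_{\xi}P(\gamma_I,\xi)z^{|\xi|}\big)\big(\sum_{\xi'}P(\xi',\gamma_{[n]\setminus I})z^{|\xi'|}\big)}{\sum_{\gamma'}P(\gamma')z^{|\gamma'|}},
\]
where $\xi\in\{0,1\}^{[n]\setminus I}$ and $\xi'\in\{0,1\}^I$. Direct substitution shows that, if $\dot P=G_{e^{\theta}}(P)-P$, then $p_\gamma\propto P_\gamma e^{\theta|\gamma|}$ solves \eqref{eq:model}. Moreover, $\Delta(p)=\|\log P\|_*$.

The map $G_z$ extends continuously to $z\in[0,\infty]$ and is locally Lipschitz in $P$, uniformly in $z$. Let $\theta(t)=\nu\sin(\nu t)$. As $\nu\to\infty$, the average of $G_{e^{\theta(t)}}$ over any fixed interval tends to $\frac12(G_0+G_\infty)$. By Gronwall's inequality, $P$ converges to the solution of
\begin{equation}\label{eq:averaged}
\dot P=\tfrac12\big(G_0(P)+G_\infty(P)\big)-P,
\end{equation}
uniformly on compact intervals on which the latter exists. It is therefore enough to find a solution of \eqref{eq:averaged} on $[0,t_n]$ with $\|\log P(0)\|_*\le3$ and $\|\log P(t)\|_*\ge2\log\frac85>\frac12$.

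Start from $P_\gamma=4^{-|\gamma|}+4^{|\gamma|-n}$. All conditional odds lie in $[\frac14,4]$, so $\|\log P(0)\|_*\le2\log4<3$. By symmetry, the solution has the form $P_\gamma=P_{|\gamma|}$ with $P_k=P_{n-k}$. Put
\[
y_k=P_k/P_0,\qquad A_k(y)=2^{-k}\sum_{j=0}^k\binom kj y_jy_{k-j}.
\]
Then $G_0(P)_k=P_0A_k(y)$ and $G_\infty(P)_k=P_0A_{n-k}(y)$. For $1\le k\le n-1$, this gives
\begin{equation}\label{eq:y}
\dot y_k=\tfrac12\big(A_k+A_{n-k}-(1+A_n)y_k\big)\le\tfrac12\big(A_k+A_{n-k}-y_k\big).
\end{equation}
The right-hand side is nondecreasing in $y_j$ for $j\ne k$, so the comparison principle for cooperative systems applies.

Let $Y_k=\alpha^k+\alpha^{n-k}$ with $\alpha(t)=\frac14\exp\big(3(5/8)^{n/2}t\big)$, and let $\beta=(1+\alpha^2)/2$. On $[0,t_n]$ we have $\alpha\le\frac12$ and $\alpha\le\beta\le\frac58$. The binomial theorem gives
\[
A_k(Y)=\alpha^k+\alpha^{2n-k}+2\alpha^{n-k}\beta^k .
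\]
Furthermore, $\alpha^{n-k}\beta^k\le\beta^{n/2}Y_k$. This is clear for $k\ge n/2$, and for $k<n/2$ it follows from $\alpha^{n-k}\beta^k\le\alpha^k\beta^{n-k}$. Hence, for $1\le k\le n-1$,
\[
\tfrac12\big(A_k(Y)+A_{n-k}(Y)-Y_k\big)\le\tfrac12\big(\alpha^n+4\beta^{n/2}\big)Y_k\le3(5/8)^{n/2}Y_k=\frac{\dot\alpha}{\alpha}Y_k\le\dot Y_k .
\]
Since $y_0=1\le Y_0$ and $y(0)\le Y(0)$, comparison with \eqref{eq:y} yields $y\le Y$ on $[0,t_n]$. Together with $\dot P\ge-P$, this shows that the solution exists and stays positive on this interval. As $n\ge4$, we get $y_1\le\frac12+\frac18=\frac58$. Therefore
\[
\|\log P\|_*\ge\log\frac{P_n}{P_{n-1}}-\log\frac{P_1}{P_0}=-2\log y_1\ge2\log\tfrac85,
\]
which completes the proof.\qed

\end{document}
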